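# Robbing the bandit in one pass: A short proof of the $T^{2/3}$ regret bound against an adaptive adversary

Claude

*Autonomous unpublished manuscript*

## Abstract

A theorem of Dani and Hayes states that the McMahan–Blum algorithm for bandit geometric optimization has expected regret at most $15dMT^{2/3}$ against every adaptive adversary. We give a self-contained proof, about a page long, with constant $10$. It follows a single potential: the optimal value for the costs the algorithm sees, minus a multiple of the squared distance from those costs to the true ones. It needs neither a reduction to oblivious adversaries nor a full-information regret bound.

Separately, we show that the original analysis makes the perturbation too narrow. With that tuning, the regret can have order $d^{3/2}MT^{2/3}$.

## 1 Introduction

Each night Bob sends a message across a network, along a path of his choice, and learns only how long it took. A rival watches his choices and rearranges the congestion for the next night. After a year, the delays on all links are published. Bob would like to find that no fixed path would have served him much better.

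In *bandit geometric optimization*, the paths are replaced by a set $S\subset\mathbb R^d$. In round $t$, the algorithm picks $x^t\in S$, the adversary picks a cost vector $c^t$ from a set $K$, and the algorithm sees only $x^t\cdot c^t$. After $T$ rounds, we measure

$$\operatorname{regret}=\sum_{t=1}^T x^t\cdot c^t-\operatorname{opt},\qquad \operatorname{opt}=\min_{x\in S}\sum_{t=1}^T x\cdot c^t .$$

Against an adaptive adversary, the minimizing $x$ depends on the algorithm's coin flips. It is therefore not enough to compete in expectation with each fixed decision.

### 1.1 Previous work

The perturbed-leader algorithm of Hannan [5] and Kalai and Vempala [7] solves the full-information problem, in which $c^t$ is revealed. Awerbuch and Kleinberg [2] used it to obtain bandit regret $O(\operatorname{poly}(d)T^{2/3})$ against oblivious adversaries. McMahan and Blum [8] treated adaptive adversaries, with exponent $3/4$, and Dani and Hayes [4] lowered the exponent to $2/3$ for the same algorithm.

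Other algorithms now reach exponent $1/2$ against adaptive adversaries [3, 12]. Wei [11] reaches it with a perturbed leader when the comparison decision is fixed in advance. These results do not bound the regret of the McMahan–Blum algorithm.

The proof in [4] first shows that adaptivity does not help against "forgetful" full-information algorithms. It then conditions on the number of explorations, deletes the other rounds, and invokes the Kalai–Vempala bound as extended in [8]. Finally, a martingale estimate compares the estimated optimum with the true one.

Two shorter routes can be assembled from the literature, although we have not seen either written out for this theorem.

- Poland [10], working with the multi-armed bandit, analyzes the perturbed leader using an imaginary perturbation independent of the game. This device, or the smoothed potential of Abernethy, Lee, Sinha and Tewari [1], removes the reduction to oblivious adversaries.
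- Jacobsen, Baudry, Ito and Cesa-Bianchi [6] give a general reduction that applies a full-information bound twice, to the cost estimates and to their errors. The second learner is the "ghost iterate" of Nemirovski, Juditsky, Lan and Shapiro [9].

Both routes establish a full-information regret bound, and then make a second pass through the game to control the accumulated estimation error.

| Route | Reduction to oblivious adversaries | Full-information regret bound | Second pass |
|---|---|---|---|
| Dani–Hayes [4] | yes | used once | martingale estimate |
| [10] or [1], with [4, §5] | no | used once | martingale estimate |
| [6], with [7] | no | used twice | second learner |
| This paper | no | not used | none |

*Table 1: What each proof requires.*

Our one-round calculations come from this earlier work. The comparison with the next leader and the overlapping cubes are from [5, 7], and the imaginary perturbation is from [10]. The first term of our potential averages to the potential of [1]. The second is modeled on the squared error in [4, §5], and can also be read as a Euclidean ghost iterate in closed form.

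Our contribution is to treat the perturbation and the estimation error as one error vector, and to charge for it inside the potential. One telescoping sum then proves the theorem.

### 1.2 Main results

As in [4, §2], suppose that $x\cdot c\in[0,M]$ for all $x\in S$ and $c\in K$. The algorithm has an exploration rate $\gamma$ and a perturbation width $1/\varepsilon$.

**Theorem 1.1.** *Run the McMahan–Blum algorithm with the Kalai–Vempala subroutine, taking $\gamma=\min\{1,dT^{-1/3}\}$ and $\varepsilon=1/(MT^{2/3})$. For every $d$, every $T$ and every adaptive adversary,*

$$\mathbf E(\operatorname{regret})\le 10\,dMT^{2/3}.$$

This is Theorem 1.1 of [4], with $10$ in place of $15$. Remark 4.1 covers the case where the costs are only assumed to have diameter $M$.

The statement in [4] leaves the parameters unspecified. Its proof uses $\gamma=dT^{-1/3}$ and $\varepsilon=M^{-1}\sqrt{\gamma/T}$, which is $\sqrt d$ times our $\varepsilon$. The next result shows that this choice has to be changed. It plays no part in the proof of Theorem 1.1.

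**Proposition 1.2.** *Let $d\ge256$ be even and let $T\ge d^5$. There is an instance with $M=1$ and an adaptive adversary for which the tuning $\gamma=dT^{-1/3}$, $\varepsilon=\sqrt{\gamma/T}$ gives expected regret at least $d^{3/2}T^{2/3}/100$.*

### 1.3 Organization of the paper

Section 2 defines the algorithm and the potential, and derives Theorem 1.1 from two inequalities. These are proved in Sections 3 and 4. Section 5 proves Proposition 1.2.

## 2 Problem Formulation

The sets $S$ and $K$ are compact. As in [4], we work in the span of $S$, in coordinates for which

$$\{e_1,\dots,e_d\}\subseteq S\subseteq[-2,2]^d .$$

Such a basis is an approximate barycentric spanner [2]. By Cramer's rule, any $d$ points of $S$ with largest absolute determinant will do. We write $\|\cdot\|$ for the Euclidean norm.

For $w\in\mathbb R^d$, let

$$F(w)=\min_{x\in S}x\cdot w,$$

and let the *leader* $b(w)\in S$ attain this minimum. Ties are broken by a fixed measurable rule.

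> **Algorithm 2.1:** $\mathrm{MB}(T,\gamma,\varepsilon)$
>
> For $t=1,\dots,T$, using fresh randomness:
>
> 1. Draw $p^t$ uniformly from $[0,1/\varepsilon]^d$. The Kalai–Vempala recommendation is $\hat x^t=b(p^t+\hat c^1+\dots+\hat c^{t-1})$.
> 2. With probability $1-\gamma$, *exploit*: play $x^t=\hat x^t$ and set $\hat c^t=0$.
> 3. Otherwise *explore*: choose $j\in\{1,\dots,d\}$ uniformly, play $x^t=e_j$, observe $c^t_j$, and set $\hat c^t=(d/\gamma)\,c^t_j\,e_j$.

The adversary may base $c^t$ on everything that happened before round $t$. Let $\mathbf E_t$ denote expectation conditioned on that history and on $c^t$. Directly from steps 2 and 3,

$$\mathbf E_t(\hat c^t)=c^t,\qquad \mathbf E_t\|\hat c^t\|^2\le \frac{d^2M^2}{\gamma},\qquad \mathbf E_t(x^t\cdot c^t)\le \mathbf E_t(\hat x^t\cdot c^t)+\gamma M. \tag{$*$}$$

**Definition 2.1.** Draw one more point $p$ uniformly from $[0,1/\varepsilon]^d$, independently of the whole game. It is not part of any history, so $\mathbf E_t$ averages over it. For $0\le t\le T$, put

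$$w^t=p+\sum_{s\le t}\hat c^s,\qquad y^t=w^t-\sum_{s\le t}c^s,\qquad \boxed{\ \Phi^t=F(w^t)-\varepsilon\|y^t\|^2 .\ }$$

Thus $w^t$ is the total cost as a perturbed leader sees it, and $y^t$ is the error in that view. We will show that the growth of $\Phi$ nearly pays for each round, and that its total growth is not much more than $\operatorname{opt}$:

$$\mathbf E_t(x^t\cdot c^t)\le \mathbf E_t(\Phi^t-\Phi^{t-1})+\gamma M+\frac{5\varepsilon d^2M^2}{\gamma}, \tag{1}$$

$$\Phi^T-\Phi^0\le \operatorname{opt}+\frac{4d}{\varepsilon}. \tag{2}$$

*Proof of Theorem 1.1.* If $dT^{-1/3}>1$, the regret is at most $MT<dMT^{2/3}$. Otherwise, take expectations in (1), sum over $t$, and apply (2):

$$\mathbf E(\operatorname{regret})\le \gamma MT+\frac{5\varepsilon d^2M^2T}{\gamma}+\frac{4d}{\varepsilon}=(1+5+4)\,dMT^{2/3}.\qquad\square$$

## 3 Paying for one round

*Proof of (1).* Write $w,y,c,\hat c$ for $w^{t-1},y^{t-1},c^t,\hat c^t$. Under $\mathbf E_t$, the vectors $w$ and $y$ are fixed translates of $p$. Hence they are independent of $\hat c$, and $b(w)$ has the same distribution as $\hat x^t$.

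Since $F(w)\le b(w+\hat c)\cdot w$, expanding the square gives

$$\Phi^t-\Phi^{t-1}\ \ge\ \hat c\cdot b(w+\hat c)\;-\;2\varepsilon\,y\cdot(\hat c-c)\;-\;\varepsilon\|\hat c-c\|^2 .$$

Because $\mathbf E_t\hat c=c$, the middle term has mean zero, and $\mathbf E_t\|\hat c-c\|^2\le\mathbf E_t\|\hat c\|^2$.

For the first term, fix a value $\hat c=\alpha e_j$, where $\alpha$ may be zero. Then $w$ and $w+\hat c$ are uniform on two cubes of side $1/\varepsilon$. At most a fraction $\varepsilon|\alpha|$ of either cube lies outside the other. Since $b_j$ takes values in $[-2,2]$, its averages over the two cubes differ by at most $4\varepsilon|\alpha|$. Multiplying by $\alpha$ and averaging over $\hat c$, we get

$$\mathbf E_t\big(\hat c\cdot b(w+\hat c)\big)\ \ge\ c\cdot\mathbf E_t\,b(w)-4\varepsilon\,\mathbf E_t\|\hat c\|^2 .$$

Altogether,

$$\mathbf E_t(\Phi^t-\Phi^{t-1})\ \ge\ \mathbf E_t(\hat x^t\cdot c)-5\varepsilon\,\mathbf E_t\|\hat c\|^2,$$

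and (1) follows from $(*)$. $\square$

## 4 Settling the account

*Proof of (2).* Let $x^*$ attain $\operatorname{opt}$. Then $F(w^T)\le x^*\cdot w^T=\operatorname{opt}+x^*\cdot y^T$. Since $2u-\varepsilon u^2\le1/\varepsilon$ for every real $u$,

$$\Phi^T\le\operatorname{opt}+\sum_{j=1}^d\Big(2|y_j^T|-\varepsilon|y_j^T|^2\Big)\le\operatorname{opt}+\frac d\varepsilon .$$

At the start, $w^0=y^0=p$, so

$$-\Phi^0\le\sum_{j=1}^d\big(2p_j+\varepsilon p_j^2\big)\le\frac{3d}{\varepsilon}.\qquad\square$$

This completes the proof of Theorem 1.1. Adaptivity needed no separate treatment: (1) holds for every history, and (2) holds for every outcome, whichever $x^*$ turns out to be best.

**Remark 4.1.** The introduction of [4] describes $M$ as the diameter of the set of costs, while its formal setting takes the costs in $[0,M]$. Suppose we know only that they lie in $[m-M/2,\,m+M/2]$. Subtract $m$ from each observed loss; that is, run the algorithm on the decisions $(x,1)$ and costs $(c,-m)$. The regret is unchanged, the dimension is some $d'\le d+1$, and all costs lie in $[-M/2,M/2]$.

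Our proof never used the sign of a cost, and the second-moment bound in $(*)$ improves by a factor of $4$. The expected regret is therefore at most

$$\left(1+\tfrac54+4\right)d'MT^{2/3}\le12.5\,dMT^{2/3},$$

which is still within the bound of [4].

## 5 A lower bound for the original tuning

In proving their inequality (2), Dani and Hayes charge $\varepsilon(4d+2)M^2/\gamma^2$ for each exploration. An estimate can have length $dM/\gamma$, however, and the corresponding charge in our Section 3 is $4\varepsilon d^2M^2/\gamma^2$. The adversary below shows that the extra factor of $d$ is real. It keeps pushing the estimates back toward a tie, and the algorithm pays for every push.

*Proof of Proposition 1.2.* Put $a=d/\gamma=T^{1/3}$ and $R=1/\varepsilon=T^{2/3}/\sqrt d$. The hypotheses give

$$aT=dR^2,\qquad a\le R/d,\qquad \gamma\le1/5 .$$

*The instance.* For $1\le i\le d/2$, let $v_i=e_{2i-1}-e_{2i}$. Let $S\subset[-2,2]^d$ consist of the vectors

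$$x=e_j+\sum_i\sigma_iv_i,\qquad 1\le j\le d,\quad\sigma_i\in\{-1,0,1\},$$

and let $K$ consist of all $c$ with $x\cdot c\in[0,1]$ for every $x\in S$.

Write $Z_i^t=v_i\cdot(\hat c^1+\dots+\hat c^t)$. In round $t$, call $i$ *pushed* if $|Z_i^{t-1}|>R$. Set $s_i=-\operatorname{sign}Z_i^{t-1}$ for pushed $i$, and $s_i=0$ otherwise. The adversary plays

$$c^t=\tfrac12(1,\dots,1)+\frac1{4d}\sum_is_iv_i,$$

so that

$$x\cdot c^t=\frac12+\frac1{4d}\sum_is_i\,(e_j\cdot v_i+2\sigma_i)\in[0,1]. \tag{3}$$

The recommendation $\hat x^t$ has $\sigma_i=-\operatorname{sign}(Z_i^{t-1}+v_i\cdot p^t)$. Almost surely all these signs are nonzero, so $\hat x^t$ has a negative coordinate and is not a basis vector. The adversary can therefore recognize the explorations and compute the $Z_i^t$ from the decisions it sees.

*Each push causes regret.* Since $|v_i\cdot p^t|\le R$, the recommendation has $\sigma_i=s_i$ for every pushed $i$. Each such $i$ contributes at least $1$ to the sum in (3). The basis vectors have average cost $1/2$ in every round, so an exploration costs $1/2$ in expectation, and $\operatorname{opt}\le T/2$. If $N_i$ counts the rounds in which $i$ is pushed, then

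$$\mathbf E(\operatorname{regret})\ge\frac{1-\gamma}{4d}\sum_i\mathbf E N_i. \tag{4}$$

*There are many pushes.* Fix $i$ and let $\Delta=Z_i^t-Z_i^{t-1}$. The costs $c^t_{2i-1}$ and $c^t_{2i}$ are nonnegative and sum to $1$, so

$$|\Delta|\le a,\qquad \mathbf E_t\Delta=\frac{s_i}{2d},\qquad \mathbf E_t\Delta^2=a\big((c^t_{2i-1})^2+(c^t_{2i})^2\big)\in[a/2,\,a].$$

As $s_iZ_i^{t-1}\le0$, it follows that $\mathbf E\big((Z_i^T)^2\big)\le aT=dR^2$.

Let $h(z)=z^2$ for $|z|\le2R$, and $h(z)=4R|z|-4R^2$ otherwise. This function is convex and $4R$-Lipschitz. Since $d\ge256$,

$$\mathbf E\,h(Z_i^T)\le4R\,\mathbf E|Z_i^T|\le4\sqrt d\,R^2\le dR^2/4 .$$

In a round where $i$ is not pushed, $Z_i$ stays in $[-2R,2R]$, so $h(Z_i)$ gains $\mathbf E_t\Delta^2\ge a/2$ in expectation. In a round where $i$ is pushed, Jensen's inequality shows that $h(Z_i)$ loses at most $4R\,|\mathbf E_t\Delta|=2R/d$ in expectation. Hence

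$$\frac{dR^2}4\ \ge\ \frac{aT}2-\Big(\frac a2+\frac{2R}d\Big)\mathbf EN_i\ \ge\ \frac{dR^2}2-\frac{5R}{2d}\,\mathbf EN_i ,$$

which gives $\mathbf EN_i\ge d^2R/10$. By (4),

$$\mathbf E(\operatorname{regret})\ge\frac{(1-\gamma)\,d^2R}{80}\ge\frac{d^{3/2}T^{2/3}}{100}.\qquad\square$$
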